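# Ekeland and smooth variational principles for supinf problems with any number of levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study constrained problems in which suprema and infima over complete metric spaces alternate finitely or infinitely many times. Suppose that the objective is bounded and uniformly continuous, and that the constraints are closed-valued and uniformly continuous. We prove that every sufficiently good approximate solution is close to an exact solution of a perturbed problem, where the perturbation has arbitrarily small Lipschitz norm. In Banach spaces with a suitable bump function it can have small $C^j$ norm. No compactness, convexity or minimax equality is required.

For unconstrained problems with $n<\infty$ levels and a bounded $L$-Lipschitz objective, Ekeland's distance $\delta/\varepsilon$ becomes $(\delta/\varepsilon)(L/\varepsilon+3)^{n-1}$. This bound is asymptotically exact as $\varepsilon/L\to0$. For two levels we also obtain solutions for semicontinuous data with finite value, using separable perturbations. For three levels, continuous data do not suffice, and separable perturbations may give no nearby solution.

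**Mathematics Subject Classification (2020):** 49J53, 90C47, 90C48, 91A44

**Keywords:** Constrained supinf problem, Multilevel minimax problem, Ekeland variational principle, Smooth variational principle, Games with perfect information.

## 1 Introduction

The subject of this article is the problem

$$(P_n)\qquad \sup_{x_1\in X_1}\ \inf_{x_2\in K_2(x_1)}\ \sup_{x_3\in K_3(x_1,x_2)}\cdots\ f(x_1,x_2,x_3,\dots),$$

with $n$ alternating operations. Here the $X_k$ are nonempty complete metric spaces and the $K_k$ are set-valued mappings with nonempty closed values. We allow $n=\infty$; this case is made precise in Section 2.

A sequence $x=(x_k)$ satisfying all the constraints will be called a *play*. Let $V_kf(x)$ be the number obtained by fixing $x_1,\dots,x_k$ and performing the remaining operations. Thus $V_0f$ is the value of the problem. A *solution* is a play $x$ such that

$$V_0f=V_1f(x)=V_2f(x)=\dots=f(x).$$

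The quality of an approximate solution is measured by its *defect*

$$\Delta(f,x):=\sup_k|V_kf(x)-V_0f|.$$

Problem $(P_1)$ is ordinary maximization, and $(P_2)$ is the constrained supinf problem, which describes a leader facing the worst reply of a follower. In general, $(P_n)$ is a zero-sum game with perfect information, and a solution is a play in which every move is exactly optimal.

Without compactness there may be no solution. For $n=1$ the classical remedies are the variational principles of Ekeland [4], Borwein and Preiss [1], and Deville, Godefroy and Zizler [2]. Near a good approximate solution they produce an exact solution of a perturbed problem. Their usefulness comes from the small *slope* of the perturbation.

For $(P_2)$, generic results were obtained by Kenderov and Lucchetti [9]. Dense variational principles were proved by Kenderov and Revalski [10] without constraints, and by Gaumont, Kamburova and Revalski [5] with constraints. The last three authors later proved generic well-posedness for continuous objectives and continuous compact-valued constraints [6]. Saddle points are treated in [8]. In all these papers the perturbations are small in the uniform norm, with no control of their slopes.

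In a different direction, McLinden [11] derived minimax results in Banach spaces from Ekeland's principle. There are also parametric smooth principles [7, 3, 14], which assume convexity in the minimization variable. The nonconvex parametric principle of Topalova and Zlateva [13] gives minimizers for a residual set of parameters, but this set need not contain the optimal choice of a leader.

Our aim is to prove Ekeland's principle and the smooth principle for $(P_n)$. There are two obstacles. First, the classical principles cannot simply be applied level by level. The perturbation needed for a later move changes the optimal earlier moves, and these in turn change the later problem. Second, the category argument of [2] produces unique solutions, whereas already for $n=2$ all perturbations of small slope may have several solutions (Example 4).

The main result, Theorem 1, establishes both principles for every $n\le\infty$, when $f$ is bounded and uniformly continuous and the constraints are uniformly continuous. The perturbation has the form $\sum_k u_k(x_1,\dots,x_k)$. The proof adds an alternating sum of bump functions of increasing heights, arranged so that the last bump must change the value of the problem. This change of value forces plays of arbitrarily small defect to occur in the support of that bump.

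Theorem 2 gives the quantitative form. Suppose that $n<\infty$, there are no constraints, and $f$ is bounded and $L$-Lipschitz. Then a play of defect less than $\delta$ lies within

$$\frac{\delta}{\varepsilon}\Big(\frac L\varepsilon+3\Big)^{n-1}$$

of a solution of an $\varepsilon$-Lipschitz perturbation. For $\varepsilon<L$, no general bound can be smaller than $(\delta/\varepsilon)(L/\varepsilon-1)^{n-1}$.

For two levels, Theorem 3 gives Lipschitz or smooth perturbations of the form $q(x)-p(y)$, under the semicontinuity assumptions of [5]. We know of no earlier principle with control of slopes in this generality, even for $n=2$. Examples show that for three levels one can neither replace uniform continuity by continuity in Theorem 1, nor require the perturbation there to be separable. They also show that Stegall's principle [12] on linear perturbations fails for two levels. The last section characterizes well-posedness under the assumptions of Theorem 1.

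## 2 Preliminaries

We write $B(a,r)$ for an open ball, $\|u\|_\infty$ for the uniform norm and $\operatorname{Lip}(u)$ for the Lipschitz constant. The following notion is a variant of the one underlying [2].

**Definition 1** A *perturbation space* on a metric space $M$ is a Banach space of bounded uniformly continuous functions on $M$, with $\|\cdot\|_\infty\le\|\cdot\|$, which has the following property. For each $r>0$ there are $s>0$ and $C\ge1$ such that, for every $a\in M$, the space contains a function $b$ with

$$\|b\|\le C,\qquad 0\le b\le1,\qquad b=1\text{ on }B(a,s),\qquad b=0\text{ outside }B(a,r).$$

We call $b$ an *$r$-bump at $a$*.

On every metric space, the bounded Lipschitz functions with the norm $\|u\|_\infty+\operatorname{Lip}(u)$ form a perturbation space. Smooth examples appear in Corollary 1.

Fix $n\in\{1,2,\dots\}\cup\{\infty\}$. Indices of levels are always finite and at most $n$. We equip $X^k:=X_1\times\dots\times X_k$ with the metric

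$$d_k(x,x'):=\sum_{i\le k}d(x_i,x_i').$$

We use the same notation for longer sequences, and put $d_0=0$.

Let $Z_0$ consist of the empty sequence and let $K_1$ have the single value $X_1$. Recursively, $K_k:Z_{k-1}\rightrightarrows X_k$ is given and $Z_k\subset X^k$ is its graph. The set $Z$ of plays carries the topology of coordinatewise convergence. Our assumptions are the following.

**(B1)** Each $K_k$ has nonempty closed values and is uniformly continuous. That is, for every $r>0$ there is $s>0$ such that, if $d_{k-1}(a,a')<s$ and $y\in K_k(a)$, then $d(y,y')<r$ for some $y'\in K_k(a')$.

**(B2)** The function $f:Z\to\mathbb R$ is bounded and uniformly continuous. That is, for every $\eta>0$ there are $k$ and $s>0$ such that $d_k(x,x')<s$ implies $|f(x)-f(x')|<\eta$.

Let $\mathcal U$ be the Banach space of functions satisfying (B2), with the uniform norm. Let $\mathcal U_k$ be the space of bounded uniformly continuous functions on $Z_k$. Every element of $Z_k$ extends to a play, so we may regard $\mathbb R=\mathcal U_0\subset\mathcal U_1\subset\cdots$ as closed subspaces of $\mathcal U$. For $h\in\mathcal U_k$ and $a\in Z_{k-1}$, put

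$$Q_kh(a):=\begin{cases}\sup_{y\in K_k(a)}h(a,y),&k\text{ odd},\\ \inf_{y\in K_k(a)}h(a,y),&k\text{ even}.\end{cases}$$

**Lemma 1** *Assume (B1). Then:*

*(a) a sequence of plays which is Cauchy in each coordinate converges to a play;*

*(b) $Q_k$ maps $\mathcal U_k$ into $\mathcal U_{k-1}$;*

*(c) $\bigcup_k\mathcal U_k$ is dense in $\mathcal U$.*

**Proof** (a) Let $x$ be the coordinatewise limit of the plays $x^j$. If $a=(x_1,\dots,x_{k-1})$ belongs to $Z_{k-1}$, then (B1) gives $\operatorname{dist}(x_k^j,K_k(a))\to0$. Since $K_k(a)$ is closed, it contains $x_k$. The assertion follows by induction.

(b) If $a$ and $a'$ are close, then by (B1) every feasible $(a,y)$ is close to a feasible $(a',y')$, and conversely. This holds uniformly in $a,a',y$, so the uniform continuity of $h$ passes to $Q_kh$.

(c) Given $h\in\mathcal U$ and $\eta>0$, take $k$ and $s$ as in (B2), and let $N\ge2\|h\|_\infty/s$. The function

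$$h'(x):=\inf_{z\in Z}\{h(z)+Nd_k(x,z)\}$$

belongs to $\mathcal U_k$ and satisfies $h-\eta\le h'\le h$. ∎

For $h\in\mathcal U_m$ and $k\le m$, put $V_kh:=Q_{k+1}\cdots Q_mh$, where $V_mh=h$. This does not depend on the choice of $m$. The operators $V_k$ are nonexpansive, so they extend uniquely by continuity to operators $V_k:\mathcal U\to\mathcal U_k$. This defines $(P_\infty)$.

The following properties are immediate on $\bigcup_m\mathcal U_m$ and pass to uniform limits.

**(V1)** $V_k$ preserves order, and $\|V_kg-V_kh\|_\infty\le\|g-h\|_\infty$.

**(V2)** $V_k(h+w)=V_kh+w$ for $w\in\mathcal U_k$.

**(V3)** $V_{k-1}=Q_kV_k$. In particular, $V_kg\le V_kh$ implies $V_0g\le V_0h$.

**(V4)** $V_nh=h$ if $n<\infty$, and $V_kh\to h$ uniformly if $n=\infty$.

Thus $x$ is a solution for $h$ if and only if $\Delta(h,x)=0$. By (V1),

$$|\Delta(g,x)-\Delta(h,x)|\le2\|g-h\|_\infty.\tag{1}$$

The function $\Delta(h,\cdot)$ is lower semicontinuous, being a supremum of continuous functions. Its infimum is zero: given $\eta>0$, choose the moves successively so that $|V_kh(x)-V_{k-1}h(x)|<2^{-k}\eta$.

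The next lemma will tell us *where* plays of small defect can be found. Its first step uses the familiar device of letting good strategies for two different games play against each other.

**Lemma 2** *Assume (B1). Let $g,h\in\mathcal U$ satisfy $V_0g\ne V_0h$, and put $g_t:=(1-t)g+th$. Then there is $t\in[0,1]$ such that*

$$\inf\{\Delta(g_t,x):x\in Z,\ g(x)\ne h(x)\}=0.$$

**Proof** We may suppose that $V_0g<V_0h$. We first find a play $x$ with

$$g(x)<h(x)\qquad\text{and}\qquad\Delta(g,x)\le\|h-g\|_\infty.\tag{2}$$

Choose $V_0g<\alpha<\beta<V_0h$. We construct the moves so that

$$V_kg(x)<\alpha\quad\text{and}\quad V_kh(x)>\beta\qquad\text{for all }k.$$

Suppose that this holds at level $k-1$. If $k$ is odd, then by (V3) every feasible move preserves the first inequality, and some feasible move preserves the second. If $k$ is even, every feasible move preserves the second, and some feasible move preserves the first. So the construction is possible.

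By (V4), $g(x)\le\alpha<\beta\le h(x)$. By (V1), all the numbers $V_kg(x)$, $k\ge0$, lie between $\beta-\|h-g\|_\infty$ and $\alpha$. This proves (2).

For each positive integer $N$ there is $t_N\in\{0,1/N,\dots,(N-1)/N\}$ with $V_0g_{t_N}<V_0g_{t_N+1/N}$. Applying (2) to these two functions, we obtain a play $x^N$ with

$$g(x^N)<h(x^N)\qquad\text{and}\qquad\Delta(g_{t_N},x^N)\le\|h-g\|_\infty/N.$$

Let $t$ be a cluster point of $(t_N)$. By (1), $\Delta(g_t,x^N)\to0$ along a subsequence. ∎

## 3 Perturbations of supinf problems with any number of levels

For each $k\ge1$ fix a perturbation space $\mathcal P_k$ on $X^k$. Let $\mathcal P$ be the Banach space of sequences $u=(u_k)$ with $u_k\in\mathcal P_k$ and

$$\|u\|:=\sum_k\|u_k\|<\infty.$$

We also write $u$ for the function $x\mapsto\sum_ku_k(x_1,\dots,x_k)$. It belongs to $\mathcal U$, and $\|u\|_\infty\le\|u\|$.

The main step is to turn one play of small defect into nearby plays of arbitrarily small defect.

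**Proposition 1** *Assume (B1). Let $h\in\mathcal U$, let $\varepsilon>0$, and let $m$ be an integer with $1\le m\le n$. There is $\delta=\delta(h,m,\varepsilon)>0$ such that, whenever $\Delta(h,\bar x)<\delta$, some $w\in\mathcal P$ with $\|w\|<\varepsilon$ satisfies*

$$\inf\{\Delta(h+w,x):x\in Z,\ d_m(x,\bar x)<\varepsilon\}=0.$$

**Proof** Put $G_k:=|V_kh-V_{k-1}h|\in\mathcal U_k$ and $r_m:=\varepsilon$. We choose constants for $k=m,m-1,\dots,1$, in this order.

Given $r_k$, let $s_k$ and $C_k$ be the constants of Definition 1 for $\mathcal P_k$ and the radius $r_k$. Choose $t_k>0$ such that

$$t_kC_k<\varepsilon/m,\qquad\text{and}\qquad t_k\le t_{k+1}/2\quad\text{if }k<m.$$

By (B1) and the uniform continuity of $G_k$, there is $r_{k-1}>0$ with the following property. If $a,\bar a\in Z_{k-1}$, $d_{k-1}(a,\bar a)<r_{k-1}$ and $\bar y\in K_k(\bar a)$, then some $y\in K_k(a)$ satisfies

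$$d_k\big((a,y),(\bar a,\bar y)\big)<s_k,\qquad G_k(a,y)<G_k(\bar a,\bar y)+t_k/4.\tag{3}$$

Finally, put $t_0:=t_1/2$ and $\delta:=t_1/8$.

Let $\Delta(h,\bar x)<\delta$. Then $G_k(\bar x)<2\delta\le t_k/4$ for $1\le k\le m$. Let $b_k\in\mathcal P_k$ be an $r_k$-bump at $(\bar x_1,\dots,\bar x_k)$. Put $c_k:=t_kb_k$, and let $c_0$ be the constant $t_0$. We claim that, for $1\le k\le m$,

$$\begin{aligned}V_{k-1}(h+c_k)&\ge V_{k-1}h+c_{k-1}&&\text{if }k\text{ is odd},\\ V_{k-1}(h-c_k)&\le V_{k-1}h-c_{k-1}&&\text{if }k\text{ is even}.\end{aligned}\tag{4}$$

Fix $a\in Z_{k-1}$. If $c_{k-1}(a)=0$, then (4) holds at $a$ by (V1). Otherwise $d_{k-1}(a,\bar x)<r_{k-1}$, and (3) gives $y\in K_k(a)$ with $c_k(a,y)=t_k$ and $G_k(a,y)<t_k/2$. For odd $k$, (V2) and (V3) give

$$V_{k-1}(h+c_k)(a)\ge V_kh(a,y)+t_k>V_{k-1}h(a)+t_k/2.$$

For even $k$ they give

$$V_{k-1}(h-c_k)(a)\le V_kh(a,y)-t_k<V_{k-1}h(a)-t_k/2.$$

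Since $c_{k-1}(a)\le t_{k-1}\le t_k/2$, the claim follows.

Now consider the alternating sums

$$w_{-1}:=c_0,\qquad w_0:=0,\qquad w_k:=c_1-c_2+\dots+(-1)^{k-1}c_k.$$

Add $w_{k-1}\in\mathcal U_{k-1}$ to both sides of (4). By (V2) we obtain $V_{k-1}(h+w_k)\ge V_{k-1}(h+w_{k-2})$ for odd $k$, and the reverse inequality for even $k$. By (V3), therefore,

$$\dots\le V_0(h+w_2)\le V_0h<V_0h+t_0\le V_0(h+w_1)\le V_0(h+w_3)\le\cdots,$$

where the indices run up to $m$. In particular,

$$V_0(h+w_{m-1})\ne V_0(h+w_m).$$

The functions $w_{m-1}$ and $w_m$ differ only where $c_m>0$, hence only where $d_m(x,\bar x)<\varepsilon$. Both have norm less than $\varepsilon$ in $\mathcal P$. By Lemma 2, some convex combination $w$ of them has the required property. ∎

We can now prove the main result. When $n$ is finite, one may take $m=n$ in its statement.

**Theorem 1** *Assume (B1) and (B2), with $n\le\infty$. For every $\varepsilon>0$ and every integer $m$ with $1\le m\le n$, there is $\delta>0$ with the following property. If $\Delta(f,\bar x)<\delta$, then there are $u\in\mathcal P$ and a solution $x$ of $(P_n)$ for $f+u$ such that*

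$$\|u\|<\varepsilon\qquad\text{and}\qquad d_m(x,\bar x)<\varepsilon.$$

*In particular, the set of $u\in\mathcal P$ for which the problem for $f+u$ has a solution is dense in $\mathcal P$.*

**Proof** For $j\ge1$ put $\varepsilon_j:=2^{-j}\varepsilon$ and $m_j:=\min\{m+j,n\}$. Let $\delta:=\delta(f,m_1,\varepsilon_1)$, and start with $h_1:=f$ and $x^1:=\bar x$.

Suppose that $\Delta(h_j,x^j)<\delta(h_j,m_j,\varepsilon_j)$. Take $w^j\in\mathcal P$ with $\|w^j\|<\varepsilon_j$ from Proposition 1, and put $h_{j+1}:=h_j+w^j$. The infimum in that proposition is zero. Hence, with $h_{j+1}$ already fixed, we can choose a play $x^{j+1}$ such that

$$d_{m_j}(x^{j+1},x^j)<\varepsilon_j,\qquad \Delta(h_{j+1},x^{j+1})<\min\{\varepsilon_j,\delta(h_{j+1},m_{j+1},\varepsilon_{j+1})\}.$$

So the construction continues for all $j$.

The series $u:=\sum_jw^j$ converges in $\mathcal P$, and $\|u\|<\varepsilon$. The sequence $(x^j)$ is Cauchy in each coordinate. By Lemma 1 it converges to a play $x$, and $d_m(x,\bar x)<\varepsilon$. Lower semicontinuity of the defect and (1) give

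$$\Delta(f+u,x)\le\liminf_j\big(\Delta(h_j,x^j)+2\|f+u-h_j\|_\infty\big)=0.$$

Thus $x$ is a solution for $f+u$.

Plays of arbitrarily small defect always exist. Applying the first assertion to $f+u'$, for arbitrary $u'\in\mathcal P$, proves density. ∎

With Lipschitz perturbations, Theorem 1 applies in all complete metric spaces. To state its smooth form, recall that a *bump function* on a Banach space is a nonzero real function with bounded support. Write $\|u\|_{C^j}:=\max_{0\le i\le j}\|u^{(i)}\|_\infty$, where $u^{(i)}$ is the Fréchet derivative of order $i$.

**Corollary 1** *Assume (B1) and (B2), and let $j\ge1$ be an integer. Suppose that each $X_k$ is a closed subset of a Banach space $E_k$ which has a $C^j$ bump function with finite $C^j$ norm. Then in Theorem 1 one can take $u_k\in C^j(E_1\times\dots\times E_k)$ with*

$$\sum_k\|u_k\|_{C^j}<\varepsilon.$$

*If the $E_k$ are Hilbert spaces, each $u_k$ can in addition be taken of class $C^\infty$.*

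**Proof** After a translation and composition with a smooth real function, each bump takes values in $[0,1]$ and equals $1$ near the origin. The product of the first $k$ bumps is a function $\beta$ of the same kind on $E_1\times\dots\times E_k$.

Restrict to $X^k$ the $C^j$ functions of finite $C^j$ norm, and use the quotient norm. The translates and dilates of $\beta$ show that this is a perturbation space. Apply Theorem 1, and choose extensions of the $u_k$ whose norms still have sum less than $\varepsilon$.

In the Hilbert case, $\beta$ can be chosen of class $C^\infty$ with every derivative bounded. Use instead the Banach space of $C^\infty$ functions with finite norm $\sup_i\omega_i\|u^{(i)}\|_\infty$, where

$$\omega_i=1\quad(i\le j),\qquad \omega_i=\frac1{i!\,(1+\|\beta^{(i)}\|_\infty)}\quad(i>j).$$

This space contains all translates and dilates of $\beta$, so the same argument applies. ∎

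The case $n=\infty$ includes discounted games. There $f=\sum_k\gamma^kf_k$, with $0<\gamma<1$ and uniformly bounded $f_k\in\mathcal U_k$. Multiplying the norm of $\mathcal P_k$ by $\gamma^{-k}$, we obtain an optimal play after changing every stage payoff $f_k$ by a function of norm less than $\varepsilon$.

Uniform continuity of $f$ cannot be replaced by continuity, even if only existence is wanted.

**Example 1** Consider $(P_3)$ without constraints on $[0,1]\times\{0,1\}\times\mathbb N$, with

$$f(x,0,z)=1-x,\qquad f(x,1,z)=\min\{2,xz\}.$$

This function is bounded and continuous. Let $\|u\|_\infty<1/2$ and $\operatorname{Lip}(u)<1$. For $x>0$ the second player prefers $y=0$, so

$$V_1(f+u)(x)=1-x+\sup_zu(x,0,z).$$

This is strictly decreasing on $(0,1]$, and its limit at $0$ exceeds $1/2$. On the other hand, the reply $y=1$ gives $V_1(f+u)(0)<1/2$. Hence the first supremum is not attained.

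## 4 Ekeland's estimate for supinf problems

In this section $n$ is finite and there are no constraints, so $Z=X^n$. Lipschitz constants refer to the metric $d_n$. To obtain a precise estimate, we replace the sums of bumps by maxima and minima of cones.

**Theorem 2** *Let $f:X^n\to\mathbb R$ be bounded and $L$-Lipschitz. Let $\varepsilon,\delta>0$ and $\Delta(f,\bar x)<\delta$, and put*

$$R:=\frac\delta\varepsilon\Big(\frac L\varepsilon+3\Big)^{n-1}.$$

*Then there are a function $u:X^n\to\mathbb R$ and a solution $x$ of the unconstrained problem $(P_n)$ for $f+u$ such that*

$$\operatorname{Lip}(u)<\varepsilon,\qquad\|u\|_\infty<\varepsilon R,\qquad d_n(x,\bar x)<R.$$

**Proof** We may assume that $V_0f=0$. Put $D:=\Delta(f,\bar x)$. Suprema and infima preserve Lipschitz constants, so

$$|V_kf(x)|\le D+Ld_k(x,\bar x).\tag{5}$$

Choose $\lambda\in(0,\varepsilon)$ and $\eta>0$ such that

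$$\frac{D+2\eta}{\lambda}\Big(\frac L\lambda+3\Big)^{n-1}<R.$$

Put $T_0:=\eta$ and $\rho_0:=0$, and define

$$T_k:=D+\eta+(L+\lambda)\rho_{k-1},\qquad \rho_k:=\frac{T_k+T_{k-1}}\lambda\qquad(k\ge1).$$

The sequence $(T_k)$ is nondecreasing, and $\rho_1=(D+2\eta)/\lambda$. For $k\ge2$ we have $D+\eta\le T_{k-1}\le\lambda\rho_{k-1}$, whence $\rho_k\le(L/\lambda+3)\rho_{k-1}$. Therefore $\rho_n<R$.

Let $w_{-1}:=\eta$ and $w_0:=-\eta$. For $k\ge1$ put

$$w_k(x):=\begin{cases}\max\{w_{k-1}(x),\ T_k-\lambda d_k(x,\bar x)\},&k\text{ odd},\\ \min\{w_{k-1}(x),\ -T_k+\lambda d_k(x,\bar x)\},&k\text{ even}.\end{cases}$$

For $k\ge0$, the function $w_k$ belongs to $\mathcal U_k$, is $\lambda$-Lipschitz and satisfies $|w_k|\le T_k$. Moreover, $w_k=w_{k-1}$ wherever $d_k(\cdot,\bar x)>\rho_k$. We claim that

$$V_0(f+w_k)\ge\eta\ \text{ for odd }k,\qquad V_0(f+w_k)\le-\eta\ \text{ for even }k.\tag{6}$$

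This holds for $k=-1$ and $k=0$. Let $k\ge1$ be odd and let $a\in Z_{k-1}$. If $d_{k-1}(a,\bar x)>\rho_{k-1}$, then

$$V_{k-1}(f+w_k)(a)\ge V_{k-1}f(a)+w_{k-1}(a)=V_{k-1}(f+w_{k-2})(a).$$

Otherwise, the move $\bar x_k$ and (5) give

$$V_{k-1}(f+w_k)(a)\ge-D-L\rho_{k-1}+T_k-\lambda\rho_{k-1}=\eta.$$

Thus $V_{k-1}(f+w_k)\ge\min\{V_{k-1}(f+w_{k-2}),\eta\}$. Taking the minimum with a constant commutes with suprema and infima. Hence

$$V_0(f+w_k)\ge\min\{V_0(f+w_{k-2}),\eta\}=\eta$$

by induction. For even $k$, the same argument with the inequalities reversed gives $V_0(f+w_k)\le\max\{V_0(f+w_{k-2}),-\eta\}=-\eta$. This proves (6).

By (6) and Lemma 2, some convex combination $w$ of $w_{n-1}$ and $w_n$ satisfies

$$\inf\{\Delta(f+w,x):d_n(x,\bar x)\le\rho_n\}=0.$$

Also $\operatorname{Lip}(w)\le\lambda$ and $\|w\|_\infty\le T_n\le\lambda\rho_n$.

Apply Theorem 1 to $f+w$, with Lipschitz perturbations, $m=n$, and a tolerance smaller than each of $\varepsilon-\lambda$, $R-\rho_n$ and $\varepsilon R-\lambda\rho_n$. Start from a play of sufficiently small defect within distance $\rho_n$ of $\bar x$. Adding the resulting perturbation to $w$ gives the required $u$. ∎

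For $n=1$ the radius $R$ is Ekeland's $\delta/\varepsilon$. The next proposition shows that each additional level costs a factor asymptotic to $L/\varepsilon$.

**Proposition 2** *Let $0<\varepsilon<L$, $\delta>0$ and*

$$R'<\frac\delta\varepsilon\Big(\frac L\varepsilon-1\Big)^{n-1}.$$

*There are two-point spaces $X_1,\dots,X_n$, an $L$-Lipschitz function $f$ and a play $\bar x$ with $\Delta(f,\bar x)<\delta$ which have the following property. Whenever $\operatorname{Lip}(u)\le\varepsilon$, every solution $x$ for $f+u$ satisfies $d_n(x,\bar x)>R'$.*

**Proof** Choose $A_1\in(0,\delta)$ and $\lambda\in(\varepsilon,L)$ so that the numbers $A_k:=A_1(L/\lambda-1)^{k-1}$ satisfy $A_n/\lambda>R'$. Let $X_k=\{0,1\}$, with $d(0,1)=A_k/\lambda$. With the convention $x_0=1$, put

$$f(x):=\sum_{k=1}^n(-1)^kA_kx_{k-1}(1-x_k).$$

The player moving at level $k$ maximizes $(-1)^{k-1}f$. Changing $x_k$ from $0$ to $1$, with the other coordinates fixed, increases this quantity by

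$$A_kx_{k-1}+A_{k+1}(1-x_{k+1}),\tag{7}$$

where the second term is absent for $k=n$. This number lies between $0$ and $LA_k/\lambda$. Hence $f$ is $L$-Lipschitz, and backward induction gives

$$V_kf(x)=f(x_1,\dots,x_k,1,\dots,1).$$

For $\bar x=(0,\dots,0)$ we obtain $V_0f=0$ and $V_kf(\bar x)=-A_1$ for $k\ge1$. So $\Delta(f,\bar x)=A_1<\delta$.

Let $\operatorname{Lip}(u)\le\varepsilon$, and suppose that $x_{k-1}=1$. By (7), changing $x_k$ from $0$ to $1$ increases $(-1)^{k-1}(f+u)$ by at least $A_k(1-\varepsilon/\lambda)>0$, for every fixed continuation. It therefore increases $(-1)^{k-1}V_k(f+u)$ by at least the same amount.

Since $x_0=1$, induction shows that the only solution is $(1,\dots,1)$. Its distance from $\bar x$ is at least $A_n/\lambda>R'$. ∎

## 5 Separable perturbations of supinf problems

For two levels, weaker assumptions and simpler perturbations suffice. We first prove a one-sided form of the smooth variational principle.

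**Lemma 3** *Let $\mathcal P_M$ be a perturbation space on a complete metric space $M$. For every $\varepsilon>0$ there is $\delta_M(\varepsilon)>0$ with the following property. If $g:M\to[0,+\infty]$ is lower semicontinuous and $g(\bar z)<\delta_M(\varepsilon)$, then there are $\varphi\in\mathcal P_M$ and $z_0\in M$ such that*

$$0\le\varphi\le g,\qquad\varphi(z_0)=g(z_0),\qquad\|\varphi\|<\varepsilon,\qquad d(z_0,\bar z)<\varepsilon.$$

**Proof** Put $r_j:=2^{-j}\varepsilon$, and let $C_j$ be the constant of Definition 1 for $r_j$. Set $\delta_j:=r_j/C_j$ and $\delta_M(\varepsilon):=\delta_1$. Start with $g_1:=g$ and $z_1:=\bar z$.

Suppose that $g_j\ge0$ and $g_j(z_j)<\delta_j$. Take an $r_j$-bump $b_j$ at $z_j$ and put

$$t_j:=\inf\{g_j(z)/b_j(z):b_j(z)>0\},\qquad g_{j+1}:=g_j-t_jb_j.$$

Then $0\le t_j<\delta_j$ and $g_{j+1}\ge0$. Choose $z_{j+1}$ with $b_j(z_{j+1})>0$ at which the quotient is less than $t_j+\delta_{j+1}$. Then $d(z_{j+1},z_j)<r_j$ and $g_{j+1}(z_{j+1})<\delta_{j+1}$.

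Put $\varphi:=\sum_jt_jb_j$ and $z_0:=\lim_jz_j$. We have $\|\varphi\|<\varepsilon$, $d(z_0,\bar z)<\varepsilon$, and $0\le g-\varphi\le g_j$ for every $j$. By lower semicontinuity,

$$(g-\varphi)(z_0)\le\liminf_jg_j(z_j)=0.\qquad∎$$

Now let $X$ and $Y$ be complete metric spaces with perturbation spaces $\mathcal P_X$ and $\mathcal P_Y$. For $f:X\times Y\to[-\infty,+\infty]$ and $K:X\rightrightarrows Y$, write

$$v(x):=\inf_{y\in Kx}f(x,y),\qquad v_f:=\sup_{x\in X}v(x).$$

We use the assumptions of [5]:

- **(A1)** $f$ is upper semicontinuous.
- **(A2)** $K$ is lower semicontinuous and has nonempty closed values.
- **(A3)** $v_f$ is finite.
- **(A4)** Each $f(x,\cdot)$ is lower semicontinuous.

It is standard that (A1) and (A2) make $v$ upper semicontinuous; see [5, Lemma 3]. The proof below preserves the leader's choice by lowering the follower's objective only as far as its infimum. For continuous perturbations, this idea appears in [10, Proposition 2.6] and [5, Theorem 1].

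**Theorem 3** *Assume (A1)–(A4). Let $\varepsilon,\varepsilon'>0$ and $v(\bar x)>v_f-\delta_X(\varepsilon)$. There are $x_0\in B(\bar x,\varepsilon)$, with $v(x_0)$ finite, and a nonnegative $q\in\mathcal P_X$, with $\|q\|<\varepsilon$, for which the following holds.*

*For every $\bar y\in Kx_0$ with $f(x_0,\bar y)<v(x_0)+\delta_Y(\varepsilon')$, there are $y_0\in B(\bar y,\varepsilon')$ and a nonnegative $p\in\mathcal P_Y$, with $\|p\|<\varepsilon'$, such that $(x_0,y_0)$ solves*

$$\sup_{x\in X}\inf_{y\in Kx}\{f(x,y)+q(x)-p(y)\}.$$

*The value of this problem is $v_f$.*

**Proof** Apply Lemma 3 to $v_f-v$. We obtain $q$ and $x_0$ such that $v+q\le v_f$, with equality at $x_0$.

Next apply Lemma 3 to the function equal to $f(x_0,\cdot)-v(x_0)$ on $Kx_0$ and to $+\infty$ elsewhere. This function is lower semicontinuous by (A2) and (A4). We obtain $p\ge0$ and $y_0\in Kx_0$ such that

$$f(x_0,y)+q(x_0)-p(y)\ge v(x_0)+q(x_0)=v_f\qquad(y\in Kx_0),$$

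with equality at $y_0$. Since $p\ge0$, every $x\in X$ satisfies

$$\inf_{y\in Kx}\{f(x,y)+q(x)-p(y)\}\le v(x)+q(x)\le v_f.$$

These two inequalities prove the theorem. ∎

It follows that for $n=2$ the perturbation in Theorem 1 can be taken separable. Indeed, the proof above applies under (B1) and (B2). Fix $\varepsilon'$, and then take $\varepsilon$ and the defect of the given play small enough. By uniform continuity, $Kx_0$ then contains an admissible point $\bar y$ close to the second coordinate of that play.

The corresponding assertion for three levels is false.

**Example 2** Consider $(P_3)$ without constraints, with

$$X_1=[-1,1],\qquad X_2=[-1,1]\cup\{2,3,\dots\},\qquad X_3=\{-1,1\},$$

and the bounded Lipschitz function

$$f(x,y,z):=\begin{cases}-yz-|x-y|/2,&|y|\le1,\\ 2x-(x+1/y)z,&y\ge2.\end{cases}$$

Let $u=q(x)+p(y)+r(z)$, where $q,p,r$ are bounded and have Lipschitz constants less than $1/2$. After subtracting a constant, we have $r(z)=\theta z$ with $|\theta|<1/2$.

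For $|y|\le1$, the maximum of $f+p+r$ over $z$ is $|\theta-y|-|x-y|/2+p(y)$. This is smallest at $y=\theta$. Consequently,

$$V_1(f+u)(x)=q(x)+\min\Big\{p(\theta)-\tfrac12|x-\theta|,\ \inf_{y\ge2}\big(p(y)+2x+|\theta-x-1/y|\big)\Big\}.$$

On $[-1,\theta]$, every expression inside the minimum increases with $x$ at rate at least $1/2$. So $V_1(f+u)$ is strictly increasing there, and every solution has $x\ge\theta$. If the solution also has $y\ge2$, then the coefficient $\theta-x-1/y$ of $z$ is negative, which forces $z=-1$.

For $u=0$ the same formulas give

$$V_0f=V_1f(0)=0,\qquad V_2f(0,j)=1/j,\qquad f(0,j,1)=-1/j\qquad(j\ge2).$$

Thus the plays $(0,j,1)$ have defects tending to zero. Yet each is at distance at least $1$ from every solution for every $u$ as above.

This example concerns the location of solutions. We do not know whether, for $n\ge3$, separable perturbations of small Lipschitz norm always give a solution somewhere under (B1) and (B2).

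By Stegall's principle [12], a bounded continuous function on the closed unit ball of a Hilbert space attains its minimum after an arbitrarily small linear perturbation. For two levels this fails in every infinite-dimensional Banach space.

**Example 3** Let $Y$ and $X$ be the closed unit balls of an infinite-dimensional Banach space $E$ and of its dual, respectively. Choose $a_j\in E$ with $\|a_j\|=1/2$ and $\|a_i-a_j\|\ge1/2$ for $i\ne j$. Let $\xi\in E^{**}$ be a weak* cluster point of $(a_j)$. Put

$$g(y):=\inf_j\{1/j+\operatorname{dist}(y,B(a_j,1/8))\},\qquad f(x,y):=g(y)-\langle x,y\rangle+\langle\xi,x\rangle.$$

Both functions are bounded and Lipschitz. The balls $B(a_j,1/8)$ are uniformly separated, so $g>0$ everywhere, although $\inf_Yg=0$.

Let $p\in E^*$ with $\|p\|\le1$, and let $q:X\to\mathbb R$ satisfy $\operatorname{Lip}(q)<1/8$. Restricting $y$ to $B(a_j,1/8)$ gives

$$\inf_{y\in Y}\{g(y)+\langle p-x,y\rangle\}\le1/j+\langle p-x,a_j\rangle-\|p-x\|/8.$$

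Passing to the cluster point, we obtain

$$\inf_{y\in Y}\{f(x,y)+q(x)+\langle p,y\rangle\}\le\langle\xi,p\rangle+q(x)-\|p-x\|/8,$$

with equality at $x=p$. Hence $x=p$ is the only optimal choice of the leader. The follower must then minimize $g$, so the perturbed problem has no solution.

## 6 Well-posedness of supinf problems

Call a sequence of plays $(x^j)$ *optimizing* for $h\in\mathcal U$ if $\Delta(h,x^j)\to0$. Call the problem for $h$ *well-posed* if every optimizing sequence converges. The limit is then the unique solution. For $n=2$ this is the notion used in [9] and [5].

Let $S_f:\mathcal P\rightrightarrows Z$ assign to $u$ the set of solutions for $f+u$. For two levels and continuous perturbations, the next result is [5, Theorem 4]. Theorem 1 allows its argument to be used with any number of levels, and with Lipschitz or smooth perturbations.

**Theorem 4** *Assume (B1) and (B2), and let $u\in\mathcal P$. The problem for $f+u$ is well-posed if and only if $S_f(u)$ is a singleton and $S_f$ is upper semicontinuous at $u$.*

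**Proof** Suppose that the problem is well-posed, with solution $x^0$. If $u^j\to u$ and $x^j\in S_f(u^j)$, then (1) shows that $(x^j)$ is optimizing for $f+u$. Hence $x^j\to x^0$, which proves upper semicontinuity.

Conversely, suppose that $S_f(u)=\{x^0\}$ and that $S_f$ is upper semicontinuous at $u$. Fix $m$ and $r>0$. Choose $\varepsilon\in(0,r)$ such that $d_m(x,x^0)<r$ whenever $x\in S_f(u+w)$ and $\|w\|<\varepsilon$.

Let $(x^j)$ be optimizing for $f+u$. For all large $j$, Theorem 1 gives such a solution $x$ with $d_m(x,x^j)<\varepsilon$. Thus $d_m(x^j,x^0)<2r$ eventually. Since $m$ and $r$ were arbitrary, $x^j\to x^0$. ∎

Finally, solvability in Theorems 1–3 cannot be strengthened to well-posedness. This is in contrast with the results for the uniform norm in [9] and [6].

**Example 4** Let $f(x,y)=xy$ on $[-1,1]\times\{-1,1\}$, without constraints, and let $\operatorname{Lip}(u)<1$. The function $x+u(x,1)$ is strictly increasing, and $-x+u(x,-1)$ is strictly decreasing. Their difference is negative at $-1$ and positive at $1$.

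Their minimum is therefore largest at the point $x_0$ where they coincide. Both $(x_0,1)$ and $(x_0,-1)$ solve the problem for $f+u$.
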